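# Saturation and Optimal Step-Size Schedules for Decentralised Non-Parametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a least-squares problem, gradient descent on one machine returns the same output however its step sizes are ordered. We ask whether the order matters when the data are spread over a gossip network, and show that it changes the statistical rate. On every bounded-degree network with $m$ samples per agent, Distributed Gradient Descent *saturates*: after $t$ non-increasing steps its worst-case excess risk is at least of order $(mt)^{-2}$ up to logarithms, however smooth the target and however many agents there are. A geometric warm-up lowers this barrier to $(mt^2)^{-2}$, and no single-peaked schedule lowers it further. We determine, up to logarithms, how many iterations non-increasing and single-peaked schedules need to reach the minimax rate on every bounded-degree vertex-transitive graph. On tori we determine the optimum over all schedules. In well-specified problems with source exponent at most two, warm-up gives a linear speed-up with one sample per agent, provided the network mixes within the single-machine running time. Under misspecification, warm-up gains nothing in the worst case.

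## 1 Introduction

Early-stopped gradient descent benefits from any amount of smoothness in a regression problem. With source exponent $r$, its squared bias after $t$ iterations is of order $t^{-2r}$ [4]. With $N$ samples and capacity exponent $\gamma$, it reaches the minimax rate $T^{-2r}$ in $T=N^{1/(2r+\gamma)}$ iterations [5, 6]. Ridge regression, by contrast, saturates at $r=1$.

Richards and Rebeschini [1] studied this problem for $n$ agents who hold $m$ samples each and average with their neighbours after every gradient step. They showed that order $T$ iterations still suffice when $m$ is large enough, which amounts to a linear speed-up. The result was extended to random features in [2] and to robust losses in [3]. All three speed-up guarantees use a constant step size and require at least $m\gtrsim n^{2r/\gamma}$. The analysis in [1] contains a higher-order term, the residual empirical covariance error, and its authors suggest that another learning rate might improve it.

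A learning rate has a degree of freedom on a network that it lacks on one machine. The single-machine updates commute, so only the multiset of step sizes matters. The distributed updates do not commute. *In what order should the agents take their steps, and how much can the best order gain?*

Several lines of work are related. Multi-step methods [7] gossip until consensus after every gradient step, which multiplies the iteration count by the mixing time. The bias of the fixed point of Distributed Gradient Descent is studied in [8, 9], and graph parameters finer than the spectral gap in [10]. A bias of order $1/m$ that survives averaging is familiar from one-shot methods [11], and [5] notes a saturation in its upper bounds for such methods. Experiments on decentralised deep learning find that consensus matters most early in training [12] and that a final merge is valuable [13]. The explanations of warm-up in [14, 15] rely on curvature that varies with the loss, whereas our objective is quadratic.

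### 1.1 Contributions

We prove that the residual error of [1] contains a real bias. For every schedule and every network, we bound this bias below by an explicit quadratic form in the step sizes. We also prove upper bounds for schedules that raise the step size, or the frequency of gradient steps, in stages.

Together the bounds give the iteration complexities in Theorem 1. On bounded-degree vertex-transitive graphs that mix within $T$ iterations, the sufficient condition $m\gtrsim n^{2r/\gamma}$ is replaced by the necessary and sufficient condition
$$m\gtrsim n^{(r-q)/(r+q+\gamma)}.\tag{1}$$
In well-specified problems, $q=1$ for non-increasing schedules and $q=2$ for single-peaked ones. If misspecification is allowed and $r+\gamma\ge1$, then $q=0$ for both.

Section 2 gives the setting, Section 3 the main result, and Section 4 the bounds for general networks. Section 5 lists open questions. The appendices contain remarks, a proof scheme and the full proofs.

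## 2 Setup

### 2.1 Learning problem

Let $H$ be an infinite-dimensional separable Hilbert space and $\rho$ a distribution on $H\times\mathbb R$. Each of the $n\ge2$ vertices $v\in V$ of a connected graph holds $m\ge1$ samples $(x_{iv},y_{iv})$. All $N=nm$ samples are independent with law $\rho$. The risk is $\mathcal E(\omega)=\mathbf E(\langle\omega,x\rangle-y)^2$. We write $\Sigma=\mathbf E[x\otimes x]$ and $\Sigma_\lambda=\Sigma+\lambda I$.

### 2.2 Assumptions

Fix $r\ge1/2$, $\gamma\in(0,1]$, $M,R\ge1$ and $c_\gamma\ge2$.

**Assumption 1.** Almost surely, $\|x\|\le1$ and $\mathbf E[y^2\mid x]\le M$.

**Assumption 2.** The risk has a minimiser $\omega_*=\Sigma^{r-1/2}\omega_0$ with $\|\omega_0\|\le R$.

**Assumption 3.** $\operatorname{Tr}(\Sigma\Sigma_\lambda^{-1})\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.

Let $\mathcal P$ be the class of such distributions. It is the class of [1], with normalised inputs and a weaker moment condition. The *well-specified* subclass $\mathcal P_{\rm ws}$ also satisfies $\mathbf E[y\mid x]=\langle\omega_*,x\rangle$. In both classes the excess risk of $\omega$ is $\|\Sigma^{1/2}(\omega-\omega_*)\|^2$.

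### 2.3 Algorithm and schedules

Let $P$ be a symmetric stochastic matrix supported on the graph and its self-loops. Unless stated otherwise, $P$ is positive semidefinite, which can be arranged by passing to $(I+P)/2$. Let $\sigma_2<1$ be its second eigenvalue. Starting from $\omega_{1,v}=0$, Distributed Gradient Descent is
$$\omega_{s+1,v}=\sum_wP_{vw}\Big(\omega_{s,w}-\frac{\eta_s}m\sum_{i=1}^m(\langle\omega_{s,w},x_{iw}\rangle-y_{iw})x_{iw}\Big).$$

A *schedule* of length $t$ is a deterministic sequence $\eta_1,\dots,\eta_t\in[0,1]$. A zero step is a round of pure gossip. A schedule is *single-peaked* if it is non-decreasing up to some index and non-increasing afterwards. Put $u_s=\sum_{k\le s}\eta_k$ and $U=u_t$. The worst-case risk of the schedule is
$$\mathcal R=\sup_{\rho\in\mathcal P}\max_v\big(\mathbf E\,\mathcal E(\omega_{t+1,v})-\mathcal E(\omega_*)\big),$$
and $\mathcal R_{\rm ws}$ is the same supremum over $\mathcal P_{\rm ws}$.

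**Network dependence.** We use the quantities
$$\tau=\frac1{1-\sigma_2},\qquad p_s=\frac{\operatorname{Tr}P^s}n,\qquad g(K)=\max_v\sum_{i\ge1}\Big((P^{iK})_{vv}-\frac1n\Big).$$
The function $g$ is non-increasing, and $g(1)\le\tau$.

**Notation.** Constants $c,C>0$ depend only on $r,\gamma,M,R,c_\gamma$ and on the degree bound $\Delta$ when there is one. The symbols $\lesssim,\gtrsim,\simeq$ also hide powers of $\log(N\tau)$. A schedule is *rate-optimal* for a class if its worst-case risk is $\lesssim T^{-2r}$, where $T=N^{1/(2r+\gamma)}$.

## 3 Main result: iteration complexity of step-size schedules

**Theorem 1.** *Let $P$ be the lazy simple random walk on a vertex-transitive graph of degree at most $\Delta$. The least length of a rate-optimal schedule is*
$$t\simeq T+\tau+X,$$
*where $X$ is given by the table. The last column assumes $r+\gamma\ge1$. The last row assumes that the graph is a torus $(\mathbb Z/k\mathbb Z)^d$ with $k\ge3$.*

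| Schedules | Class $\mathcal P_{\rm ws}$ | Class $\mathcal P$ |
|---|---|---|
| Non-increasing | $T^{r}/m$ | $T^{r+1}/m$ |
| Single-peaked | $T^{r-1}/m$ | $T^{r+1}/m$ |
| All | $0$ | $T\,(T^r/m)^{2/d}$ |

*The lower bounds hold whatever fixed constants and logarithmic powers are allowed in the definition of rate-optimality.*

The optimal schedules are explicit, and each ends with pure gossip. The first row uses a constant step. The improvement in the second row comes from doubling the step at regular intervals. The third row separates gradient steps by rounds of gossip, and in the well-specified case halves the separation at regular intervals.

For example, take $r=2$, $\gamma=1$, $m=1$ and the class $\mathcal P_{\rm ws}$, on a vertex-transitive expander or a torus of dimension at least ten. Up to logarithms, warm-up attains the minimax rate $n^{-4/5}$ in $n^{1/5}$ iterations, as a single machine does. Every non-increasing schedule needs $n^{2/5}$ iterations. Sorting the steps of the warm-up schedule into non-increasing order raises the worst-case risk from $n^{-4/5}$ to at least $n^{-2/5}$, by Corollary 5 below. The same sorting leaves the single-machine output unchanged.

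### 3.1 Linear speed-up in runtime

A distributed iteration costs $m$ gradient evaluations per agent, against $nm$ on one machine. When communication takes time $O(m)$ per round, as in [1], the speed-up is therefore linear up to logarithms exactly when $t\simeq T$. For the first two rows of Theorem 1, this happens if and only if $T\gtrsim\tau$ and (1) holds. Condition (1) is void when $r\le q$. For well-specified problems on tori, the best schedule needs only $T\gtrsim\tau$, for every $r$ and $m$.

**Comparison to earlier guarantees.** In our notation, the linear speed-up in [1] requires
$$2r+\gamma>2,\qquad m\ge\tau^\gamma T^{2r},\qquad m\ge T^{r+1+\gamma/2}.$$
The middle condition already forces $T\ge\tau$, because $m\le T^{2r+\gamma}$. Both [2] and [3] assume $r+\gamma>1$ and a condition at least as strong as the middle one. Even for the full class $\mathcal P$, Theorem 1 lowers the requirement on $m$ to $T^r$ and shows that no single-peaked schedule lowers it further.

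## 4 General results: staged schedules and saturation

### 4.1 Upper bound

A *staged schedule* has $\ell$ stages. Stage $j$ consists of $S_j$ gradient steps of size $h_j\in(0,1]$ with an integer spacing $K_j\ge1$. We require that
$$h_{j+1}\in\{h_j,2h_j\},\qquad K_{j+1}\in\{K_j,K_j/2\},$$
and that all $K_j$ have the same parity. Consecutive gradient steps in stages $j$ and $j'$ occur $(K_j+K_{j'})/2$ iterations apart, with zero steps between them.

Let $S=\sum_jS_j$ and choose $\Gamma\ge\max\{3,N,S,1/h_1\}$. Put $L=\log\Gamma$ and $t^\star=\lceil3\tau L\rceil$. We require $S_jK_j\ge t^\star$ for all $j$, and end the schedule with $K_\ell+t^\star$ zero steps. Its length is then at most $2\sum_jS_jK_j+t^\star$. Define
$$U_j=\sum_{i\le j}h_iS_i,\qquad \epsilon_j=\frac{h_jg(K_j)}m,\qquad \beta=\max_{j\le\ell}\ \max_{U_{j-1}\le u\le U_j}\frac{\epsilon_{j+1}\,u}{(1+u)^r},$$
with $\epsilon_{\ell+1}=\epsilon_\ell$.

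**Theorem 2.** *There is an absolute constant $c_0\in(0,1)$ such that, on every network, a staged schedule with $U\ge1$ and $\epsilon_\ell+U/N\le c_0L^{-3}$ satisfies*
$$\mathcal R_{\rm ws}\le CL^6\Big(U^{-2r}+\frac{U^\gamma}N+\frac{\beta^2}{U^2}\Big).$$
*The same bound holds for $\mathcal R$ after adding $(\epsilon_\ell+U/N)^2$ inside the brackets.*

The first two terms are the single-machine bias and variance. In the third, a smooth target places most of the weight on the early stages, which is why those stages should take small or widely spaced steps.

**Corollary 3.** *On every network there is a rate-optimal schedule of length*
$$t\lesssim T+\tau+\frac{g(1)}m\,T^{1+(r-q)_+}$$
*in each of the following cases:*

- *$q=0$: non-increasing schedules, for $\mathcal P$ with $r+\gamma\ge1$;*
- *$q=1$: non-increasing schedules, for $\mathcal P_{\rm ws}$;*
- *$q=2$: single-peaked schedules, for $\mathcal P_{\rm ws}$.*

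### 4.2 Lower bound

In this subsection $P$ need not be positive semidefinite. For any schedule, define
$$\mathcal B_{\rm ws}=\frac1m\sum_{k<s\le t}\eta_k\eta_s\,p_{s-k}\,2^{-u_s},\qquad \mathcal B=\frac1m\sum_{k<s\le t}\eta_k\eta_s\,p_{s-k}\,2^{-(u_s-u_k)}.$$

**Theorem 4.** *On every network, every schedule with $U\ge1$ and $\mathcal B>0$ satisfies*
$$\mathcal R_{\rm ws}\ge\frac{c\,(\mathcal B_{\rm ws}/U)^2}{\log^4(2+U^2/\mathcal B_{\rm ws})},\qquad \mathcal R\ge\frac{c\,(\mathcal B/U)^2}{\log^4(2+U^2/\mathcal B)}.$$
*Both bounds are witnessed by two-dimensional distributions, and the first by a noiseless one.*

**Corollary 5.** *Suppose that each row of $P$ has at most $\Delta+1$ non-zero entries. Consider a single-peaked schedule with $U\ge3$, and let $s_0=\min\{s:u_s\ge3\}$. Then*
$$\mathcal R_{\rm ws}\ge\frac{c}{(m\,s_0U)^2\log^4(2mt)},\qquad \mathcal R\ge\frac{c\,U^2}{(mt)^2\log^4(2mt)}.$$
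*We always have $s_0U\le t^2$. For non-increasing schedules, $s_0U\le4t$.*

These bounds do not improve with $n$. At fixed $m$, the single-machine decay $t^{-2r}$ is therefore limited to $r\le1$ by non-increasing schedules and to $r\le2$ by single-peaked ones.

## 5 Future directions

**Remaining parameter range.** Our upper bounds for the class $\mathcal P$ need $r+\gamma\ge1$. We do not know whether the last column of Theorem 1 holds without this condition.

**General networks.** Theorems 2 and 4 apply to every network. We have matched them over all schedules only on tori, and over single-peaked schedules only on vertex-transitive graphs.

**Fixed distributions.** The hard distribution in Theorem 4 depends on the schedule. It would be interesting to exhibit the same saturation for one fixed kernel and target.

## A Remarks

**Where the order matters.** Since $T^r/m\le\sqrt n$, the entries of the well-specified column are dominated by $\tau\simeq n^{2/d}$ on tori of dimension at most four. The separations appear from dimension five onwards and on expanders. On expanders, multi-step gossip avoids saturation at a logarithmic cost, but its schedule is not single-peaked. On tori it takes about $T\tau$ iterations, against $T+\tau$ in Theorem 1.

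**Linear warm-up is not enough.** Suppose that a single-peaked schedule has $\eta_s/s$ non-increasing, as with a linear ramp followed by any decay. Then $u_s/(s(s+1))$ is non-increasing, so $s_0\le3t/\sqrt U$. Using this bound in Section C.5 gives $t\gtrsim T^{r-1/2}/m$, a factor $\sqrt T$ above the entry for geometric warm-up.

**Moment conditions.** All our hard distributions have $|y|\le1$. The results therefore also hold under the stronger moment assumption of [1].

## B Proof scheme

As in [1], the iterates can be expanded over paths of the gossip walk. A path that returns to an agent uses that agent's data twice. This creates a bias of order $1/m$ that averaging over agents does not remove. The bias can carry error from a quickly learned direction into one with eigenvalue about $1/U$, where it is never repaired. In a well-specified problem it is driven by the current error, which is large only at the start. Under misspecification it is driven throughout the run.

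For the upper bound, we split the iterates into their network average and their disagreement, and eliminate the disagreement. One concentration inequality controls the coupling between the two. What remains is a scalar inequality with kernel $\eta_k/(u_s-u_k)$. This kernel preserves both constant sequences and the decay $1/u_s$, up to logarithms.

For the lower bound, the expected error in a weak direction is a polynomial in that direction's variance. The path expansion bounds its derivative at zero. Markov's polynomial inequality, combined with the standard device of Taylor truncation, then rules out cancellation by higher-order terms.

## C Proofs

### C.1 Upper bound: proof of Theorem 2

In this section $s=1,\dots,S$ counts only the non-zero steps, and $\eta_s,K_s,u_s$ refer to the $s$-th of them. We attach an extra index $S+1$ to the last stage. Put
$$\lambda=1/U,\qquad \varepsilon_s=\eta_sg(K_s)/m+U/N,\qquad \theta_s=5\sqrt{L\varepsilon_s}.$$
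The sequence $\theta_s$ is non-decreasing. Let $\theta_s^+$ be its value in the stage after that of $s$, with $\theta_s^+=\theta_s$ in the last stage. For small $c_0$, its maximum $\theta$ satisfies $\theta\le5\sqrt{c_0}/L\le1/2$.

We work in $\mathbb H=H^V$ with inner product $\frac1n\sum_v\langle f_v,f'_v\rangle$, and identify $H$ with the constant vectors. Let $J$ be the orthogonal projection onto $H$ and let $Q=I-J$. The operator $\Sigma$ acts on each coordinate and commutes with $P$ and $J$. Let $A$ be block diagonal with blocks $\frac1m\sum_ix_{iv}\otimes x_{iv}$, so that $0\preceq A\preceq I$. On $H$, put $\hat\Sigma=JAJ$ and $\|\omega\|_\lambda=\|\hat\Sigma_\lambda^{1/2}\omega\|$.

On $Q\mathbb H$ define
$$A_0=QAQ,\qquad W_s=P^{K_s},\qquad B_s=W_s^{1/2}(I-\eta_sA_0)W_s^{1/2},\qquad D_s=I-B_s.$$
Then $0\preceq B_s\preceq\sigma_2^{K_s}I$. For $f\in\mathbb H$ define the seminorm
$$|f|_s=\sqrt{\eta_s}\,\|D_s^{-1/2}W_s^{1/2}Qf\|.$$
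The operator $D_s$ is the sum of $I-W_s$ and $\eta_sW_s^{1/2}A_0W_s^{1/2}$. Keeping one summand at a time gives
$$|f|_s^2\le\eta_s\langle f,G_sf\rangle,\qquad |A^{1/2}f|_s\le\|f\|,\qquad\text{where } G_s=\sum_{i\ge1}(P^{iK_s}-J).\tag{2}$$

**Lemma 6.** *There is an event $\Omega$, determined by the inputs and of probability at least $1-16\Gamma^{-3}$, on which*
$$\tfrac12\Sigma_\lambda\preceq\hat\Sigma_\lambda\preceq\tfrac32\Sigma_\lambda,\qquad |A\omega|_s\le2\theta_s\|\omega\|_\lambda\quad\text{for all }s\text{ and all }\omega\in H.$$

*Proof.* We use the intrinsic-dimension Bernstein inequality [16, Theorem 7.7.1]. Let $X_i$ be independent centred symmetric matrices with $\|X_i\|\le\varepsilon$ and $\sum\mathbf EX_i^2\preceq\mathcal V$. Then, for $z\ge\|\mathcal V\|^{1/2}+\varepsilon/3$,
$$\mathbf P\Big(\Big\|\sum X_i\Big\|>z\Big)\le\frac{8\operatorname{Tr}\mathcal V}{\|\mathcal V\|}\exp\Big(-\frac{z^2/2}{\|\mathcal V\|+\varepsilon z/3}\Big).$$

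Fix $s$. Let $\bar D=I-W_s+\eta_sW_s\Sigma$ on $Q\mathbb H$, and set
$$Z_0=\sqrt{\eta_s}\,\bar D^{-1/2}W_s^{1/2}Q,\qquad Z_1=\Sigma_\lambda^{-1/2}J,\qquad Z=Z_0+Z_1.$$
All these factors commute. Hence $Z$ is self-adjoint, $Z\Sigma Z\preceq I$ and $Z^2\preceq\eta_sG_s+UJ$.

Write $ZAZ=\sum_{i,v}Y_{iv}$, with one term for each sample. The terms are independent and positive, and
$$\operatorname{Tr}Y_{iv}\le\frac1m\Big(\eta_s(G_s)_{vv}+\frac Un\Big)\le\varepsilon_s.$$
Thus $\sum\mathbf EY_{iv}^2$ has norm at most $\varepsilon_s$ and trace at most $N\varepsilon_s^2$. Adding $\varepsilon_s$ times a rank-one projection gives a variance bound $\mathcal V$ with $\varepsilon_s\le\|\mathcal V\|\le2\varepsilon_s$ and $\operatorname{Tr}\mathcal V/\|\mathcal V\|\le2\Gamma$.

Apply the inequality to finite-dimensional compressions of $Y_{iv}-\mathbf EY_{iv}$ and let the dimension grow. With probability at least $1-16\Gamma^{-4}$,
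$$\|Z(A-\Sigma)Z\|\le\theta_s.$$
Let $\Omega$ be the event that this holds in all of the at most $\Gamma$ stages.

The $(J,J)$ block gives the first claim. The $(Q,Q)$ block is $\bar D^{-1/2}(D_s-\bar D)\bar D^{-1/2}$, so $D_s\succeq\bar D/2$. Since $Z_0\Sigma\omega=0$ for $\omega\in H$, the $(Q,J)$ block gives
$$|A\omega|_s^2\le2\|Z_0(A-\Sigma)Z_1\Sigma_\lambda^{1/2}\omega\|^2\le4\theta_s^2\|\omega\|_\lambda^2.\qquad\blacksquare$$

The next lemma bounds how long a disagreement persists.

**Lemma 7.** *For $k<s\le S+1$, let $\kappa_{sk}=\|D_s^{1/2}B_{s-1}\cdots B_{k+1}D_k^{1/2}\|$. With an absolute constant $C$,*
$$\frac{\theta_s\kappa_{sk}}{\sqrt{\eta_s\eta_k}}\le\frac{C\theta_k^+}{u_s-u_k}.$$

*Proof.* Let $\tilde D_s=I-W_s+\eta_sA_0$. Since $(1-\sqrt w)^2\le1-w$ on $[0,1]$, every $z\in Q\mathbb H$ satisfies
$$\sqrt{\eta_s}\,\|A_0^{1/2}(I-W_s^{1/2})z\|\le\|(I-W_s)^{1/2}z\|.$$
The triangle inequality now gives $\tilde D_s/3\preceq D_s\preceq3\tilde D_s$. Between adjacent stages, $\tilde D_s$ changes by at most a factor $2$ in either direction, because $1-w\le1-w^2\le2(1-w)$. Hence $D_s$ changes by at most a factor $18$.

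Suppose that $k$ and $s$ lie in the same stage or in adjacent stages. The product of the $B$'s is then $B_s^aB_k^b$ with $a+b=s-k-1$. Each $B_i$ commutes with $D_i$, so
$$\kappa_{sk}\le\|D_sB_s^a\|\,\|D_s^{-1/2}D_k^{1/2}\|\le\frac{\sqrt{18}}{a+1}.$$
Taking adjoints gives the same bound with $b$ in place of $a$. Therefore $\kappa_{sk}\le9/(s-k)$. The claim follows from $\theta_s\le\theta_k^+$ and $u_s-u_k\le\sqrt{2\eta_s\eta_k}\,(s-k)$.

Otherwise the product contains a whole stage, and $\kappa_{sk}\le\sigma_2^{t^\star}\le\Gamma^{-3}$. The claim then follows from $\theta_s\le\sqrt\Gamma\,\theta_k$, $(\eta_s\eta_k)^{-1/2}\le\Gamma$ and $u_s-u_k\le\Gamma$. ∎

We can now bound the response of the network average to an arbitrary forcing. Inequalities between sequences are meant entrywise.

**Lemma 8.** *If $c_0$ is small enough, there is a deterministic, strictly lower triangular matrix $\mathsf K$ with non-negative entries and the following properties.*

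*(i) $\mathsf K\psi\le CL^2\psi$ for the sequences $\psi_s=1$ and $\psi_s=1/u_s$.*

*(ii) On $\Omega$, for any $f_1,\dots,f_S\in\mathbb H$, the solution of*
$$d_1=0,\qquad d_{s+1}=P^{(K_s+K_{s+1})/2}\big((I-\eta_sA)d_s+\eta_sf_s\big)\tag{3}$$
*satisfies $\|Jd_s\|_\lambda\le(\mathsf K\varphi)_s$, where $\varphi_k=\|\hat\Sigma_\lambda^{-1/2}Jf_k\|+\theta_k^+|f_k|_k$.*

*Proof.* Define
$$(\mathsf H\psi)_s=\sum_{k<s}\frac{\eta_k\psi_k}{u_s-u_k}.$$
The steps are non-decreasing, so $\mathsf H1\le1+\log S\le2L$. Also $\sum_{k\le S}\eta_k/u_k\le1+\log(U/\eta_1)\le3L$, and
$$\frac1{(u_s-u_k)u_k}=\frac1{u_s}\Big(\frac1{u_s-u_k}+\frac1{u_k}\Big).$$
Thus $\mathsf H\psi\le5L\psi$ for both sequences in (i).

Put $z_s=Qd_s$, $a_s=\|Jd_s\|_\lambda$ and $b_s=\|\hat\Sigma_\lambda^{-1/2}JAz_s\|$. Applying $J$ to (3) gives
$$Jd_{s+1}=(I-\eta_s\hat\Sigma)Jd_s+\eta_s(Jf_s-JAz_s).$$
Using $xe^{-xu}\le1/(1+u)$ for $x\in[0,1]$, and $u_s-u_k\le2U$, we have
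$$\Big\|\hat\Sigma_\lambda\prod_{k<i<s}(I-\eta_i\hat\Sigma)\Big\|\le\frac1{1+u_{s-1}-u_k}+\frac1U\le\frac3{u_s-u_k}.$$
Therefore $a\le3\mathsf H(\varphi+b)$.

Applying $Q$ to (3) and unrolling gives
$$z_s=\sum_{k<s}\eta_kW_s^{1/2}B_{s-1}\cdots B_{k+1}W_k^{1/2}Q(f_k-AJd_k).$$
The number $b_s$ is the supremum of $\langle A\omega,z_s\rangle$ over $\omega\in H$ with $\|\omega\|_\lambda\le1$. Lemmas 6 and 7 therefore give
$$b_s\le\sum_{k<s}\eta_k\frac{2\theta_s\kappa_{sk}}{\sqrt{\eta_s\eta_k}}\big(|f_k|_k+2\theta_ka_k\big)\le C\big(\mathsf H(\varphi+\theta^2a)\big)_s.$$

Combining the two bounds, with an absolute constant $C_1$,
$$a\le C_1(\mathsf H+\mathsf H^2)\varphi+C_1\theta^2\mathsf H^2a.$$
Since $\mathsf H$ is nilpotent, iteration proves (ii) with
$$\mathsf K=C_1\sum_{i\ge0}(C_1\theta^2\mathsf H^2)^i(\mathsf H+\mathsf H^2).$$
For small $c_0$ we have $25C_1\theta^2L^2\le1/2$, which gives (i). ∎

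*Proof of Theorem 2.* Let $e_s\in\mathbb H$ collect the agents' errors $\omega_v-\omega_*$ just before the $s$-th gradient step. Put $\varrho=y-\langle\omega_*,x\rangle$ and $\xi_v=\frac1m\sum_i\varrho_{iv}x_{iv}$. Then $\mathbf E[\varrho x]=0$ and $\mathbf E[\varrho^2\mid x]\le C$. The errors obey the recursion in (3) with forcing $\xi$ and initial value $-\omega_*$, and this also defines $e_{S+1}$.

As in [1, 4], we compare with the population error $\mu_s=-\prod_{k<s}(I-\eta_k\Sigma)\omega_*$. Assumption 2, spectral calculus and $\lambda(1+u_s)\le3$ give
$$\|\mu_s\|\le R,\qquad\|\Sigma_\lambda^{1/2}\mu_s\|\le C(1+u_s)^{-r}.\tag{4}$$
We have $e_s=\mu_s+d_s'+d_s''$, where $d'$ solves (3) with $f_s=(\Sigma-A)\mu_s$ and $d''$ solves it with $f_s=\xi$. For a real random variable write $\|Y\|_\Omega=\mathbf E[Y^2\mathbf 1_\Omega]^{1/2}$. Since $\mathsf K$ is deterministic, Minkowski's inequality lets us take this norm inside Lemma 8(ii).

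*Signal.* For $d'$, the vector $Jf_s$ is a centred average of $N$ independent terms. By Assumption 3 and Lemma 6, the first summand of $\varphi_s$ has $\Omega$-norm at most $C\sqrt{U^\gamma/N}$. For $s\le S$, Lemma 6 and (4) bound the second summand on $\Omega$ by
$$\theta_s^+|A\mu_s|_s\le C(\theta_s^+)^2(1+u_s)^{-r}\le CL\,\frac{\beta+U^{3/2}/N}{u_s}.$$
Lemma 8 and $\sqrt U/N\le N^{-1/2}$ now give
$$\big\|\,\|Jd'_{S+1}\|_\lambda\big\|_\Omega\le CL^3\big(\sqrt{U^\gamma/N}+\beta/U\big).$$

*Noise in the class $\mathcal P$.* For $d''$, the first summand of $\varphi_s$ obeys the same bound as before. The $\xi_v$ are independent and centred with $\mathbf E\|\xi_v\|^2\le C/m$, so (2) gives $\mathbf E|\xi|_s^2\le C\epsilon_\ell$. Hence
$$\big\|\,\|Jd''_{S+1}\|_\lambda\big\|_\Omega\le CL^3\big(\sqrt{U^\gamma/N}+\epsilon_\ell+U/N\big).$$

*Noise in the class $\mathcal P_{\rm ws}$.* Let $\Lambda$ be the linear map from a time-independent forcing in (3) to $Jd_{S+1}$. It depends only on the inputs. For a forcing $A^{1/2}f$ we have $\varphi_s\le2\|f\|$, by (2) and $\|\hat\Sigma_\lambda^{-1/2}JA^{1/2}\|\le1$. Lemma 8 gives $\|\hat\Sigma_\lambda^{1/2}\Lambda A^{1/2}\|\le CL^2$ on $\Omega$, and so
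$$\Lambda A\Lambda^*\preceq CL^4\Sigma_\lambda^{-1}.$$
Given the inputs, $\xi$ is centred with covariance at most $CA/N$ in $\mathbb H$. Therefore
$$\mathbf E\big[\|\Sigma^{1/2}\Lambda\xi\|^2\mathbf 1_\Omega\big]\le\frac{CL^4}N\operatorname{Tr}(\Sigma\Sigma_\lambda^{-1})\le\frac{CL^4U^\gamma}N.$$

*Conclusion.* On $\Omega$ we have $\|\Sigma^{1/2}\omega\|^2\le2\|\omega\|_\lambda^2$. The preceding bounds and (4) thus control the excess risk of the network average on $\Omega$.

We always have $\|e_{S+1}\|\le R+U\|\xi\|$, so the conditional second moment of $e_{S+1}$ given the inputs is at most $C\Gamma^2$. The complement of $\Omega$ therefore contributes at most $C/N$. Finally, the output is obtained from $e_{S+1}$ by at least $t^\star$ multiplications by $P$. Each agent's expected squared distance to the average is then at most $n\Gamma^{-6}\cdot C\Gamma^2\le C/N$. ∎

### C.2 Lower bound: proofs of Theorem 4 and Corollary 5

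*Proof of Theorem 4.* Let $\varsigma,\varsigma'$ be independent uniform signs. For $\zeta\in(0,1]$ take $x=(a,\zeta b)$, with one of the following choices:
$$\begin{aligned}
\text{(W)}\qquad&a=\sqrt{(3+\varsigma)/8},&&b=\varsigma/(4a),&&y=w_0a,\quad w_0=(3/8)^{r-1/2};\\
\text{(M)}\qquad&a=\varsigma'(1+\varsigma)/\sqrt8,&&b=\varsigma/\sqrt2,&&y=1.
\end{aligned}$$
In both cases $a^2,b^2\le1/2$, $\mathbf E[ab]=0$ and $\mathbf Eb^2\ge1/8$. The minimiser is $(w_0,0)$ in (W) and $0$ in (M), so Assumption 2 holds. Assumption 3 holds because $z/(z+\lambda)\le\lambda^{-\gamma}$ for $z\in[0,1]$. Case (W) is well-specified and noiseless.

The iterates are polynomials in $\zeta$, and their second coordinates are odd. So
$$F(\zeta^2)=\frac\zeta n\sum_v\mathbf E\,\omega^{(2)}_{t+1,v}$$
defines a polynomial $F$ with $F(0)=0$. By Jensen's inequality, some agent has expected excess risk at least $F(\zeta^2)^2/8$.

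*Step 1: the derivative at zero.* Let $\phi_{s,v}$ be the first coordinate of the iterate when $\zeta=0$. Gossip preserves the network average, so
$$F'(0)=\sum_s\frac{\eta_s}N\sum_{i,v}\mathbf E\big[b_{iv}(y_{iv}-a_{iv}\phi_{s,v})\big].\tag{5}$$
Put $\alpha_v=\frac1m\sum_ia_{iv}^2$, and note that $1-\eta\alpha_v\ge1-\eta/2\ge2^{-\eta}$ for $\eta\in[0,1]$. Let $\mathbb E_v$ denote expectation over a walk $(X_j)$ with kernel $P$ and $X_0=v$.

In case (W), $b(y-a\phi)=\varsigma(w_0-\phi)/4$, and
$$w_0-\phi_{s,v}=w_0\,\mathbb E_v\prod_{k<s}(1-\eta_k\alpha_{X_{s-k}}).$$
Changing $\varsigma_{iv}$ from $+1$ to $-1$ lowers $\alpha_v$ by $1/(4m)$. By the mean value theorem, this raises the product by at least
$$\frac{2^{-u_s}}{4m}\sum_{k<s}\eta_k\mathbf 1\{X_{s-k}=v\}.$$
Averaging over $\varsigma_{iv}$ in (5) gives $-F'(0)\ge w_0\mathcal B_{\rm ws}/32$.

In case (M), $\mathbf E[by]=0$ and $ab=a/\sqrt2$. With $\bar a_w=\frac1m\sum_ia_{iw}$,
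$$\phi_{s,v}=\sum_{k<s}\eta_k\,\mathbb E_v\Big[\bar a_{X_{s-k}}\prod_{k<j<s}(1-\eta_j\alpha_{X_{s-j}})\Big].$$
The product does not involve the signs $\varsigma'$ and is at least $2^{-(u_s-u_k)}$. Averaging $a_{iv}\bar a_w$ over those signs leaves $\mathbf 1\{w=v\}\,a_{iv}^2/m$. Since $\mathbf Ea^2=1/4$, we obtain $-F'(0)\ge\mathcal B/(4\sqrt2)$.

*Step 2: growth in the complex plane.* Let $\zeta$ be complex with $|\zeta|^2\le1/U$. An agent's gradient step is $\omega\mapsto(I-\eta\Phi^\top\Phi)\omega+\eta\Phi^\top Y$. Here $\Phi$ has rows $x_i/\sqrt m$, the transpose involves no conjugation, and $\|\Phi\|,\|Y\|\le1$. In the Hermitian norm,
$$\begin{aligned}
\|(I-\eta\Phi^\top\Phi)\omega\|^2&\le\|\omega\|^2-2\eta\operatorname{Re}\langle\bar\Phi\omega,\Phi\omega\rangle+\eta\|\Phi\omega\|^2\\
&\le\|\omega\|^2+\eta\|(\Phi-\bar\Phi)\omega\|^2\le(1+2\eta|\zeta|^2)\|\omega\|^2.
\end{aligned}$$
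Gossip does not increase the largest norm among the agents. Hence $\|\omega_{t+1,v}\|\le Ue^{U|\zeta|^2}\le eU$, and $|F(z/U)|\le eU$ for $|z|\le1$.

*Step 3: from the derivative to a value.* By Cauchy's estimates, $F(z/U)$ is within $eU2^{-\nu}$ of its degree-$\nu$ Taylor polynomial on $[0,1/2]$. Markov's inequality states that on this interval, the derivative of a polynomial of degree $\nu$ is at most $4\nu^2$ times its maximum modulus. Thus
$$\max_{0\le z\le1/2}|F(z/U)|\ge\frac{|F'(0)|}{4\nu^2U}-eU2^{-\nu}.$$
In case (M), take $\nu=\lceil C\log(2+U^2/\mathcal B)\rceil$ with $C$ large. By Step 1, the second term is at most half the first, and the bound follows. Case (W) is identical with $\mathcal B_{\rm ws}$ in place of $\mathcal B$. ∎

*Proof of Corollary 5.* Cauchy–Schwarz gives $p_2=\frac1n\sum_{v,w}P_{vw}^2\ge1/(\Delta+1)$.

In a single-peaked sequence, the minima of consecutive pairs sum to the total minus the largest term. Apply this to the odd and even subsequences of $\eta_1,\dots,\eta_s$. Whenever $u_s\ge2$, we get
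$$\sum_{k\le s-2}\eta_k\eta_{k+2}\ge\frac1s\Big(\sum_{k\le s-2}\min\{\eta_k,\eta_{k+2}\}\Big)^2\ge\frac{(u_s-2)^2}s.$$
Taking $s=s_0$, where $3\le u_{s_0}\le4$, gives $\mathcal B_{\rm ws}\ge c/(ms_0)$. Taking $s=t$ gives $\mathcal B\ge cU^2/(mt)$. Both risk bounds now follow from Theorem 4.

Finally, $s_0,U\le t$, and a non-increasing schedule has $U/t\le u_{s_0}/s_0\le4/s_0$. ∎

### C.3 Bias, variance and mixing

**Lemma 9.** *Every schedule satisfies the following.*

*(a) $\mathcal R_{\rm ws}\ge c(1+U)^{-2r}$.*

*(b) If $U\ge1$, then $\mathcal R_{\rm ws}\ge c(1+g(1))^{-2}\min\{U^\gamma/N,1\}$.*

*(c) If the walk from some vertex stays in $V'\subseteq V$ for $t$ steps with probability at least $3/4$, then $\mathcal R_{\rm ws}\ge c(m|V'|)^{-2r/(2r+\gamma)}$.*

*Proof.* For $\lambda\in(0,1]$ let $D=\lfloor\lambda^{-\gamma}\rfloor$. Let $x$ be uniform on $D$ orthogonal vectors of squared norm $\lambda D$. Take either $y=\lambda^r$ or $y$ an independent uniform sign. The covariance is $\lambda$ times a projection of rank $D$, so both distributions lie in $\mathcal P_{\rm ws}$.

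Fix one support point $x^\circ$ and put $\alpha_w=\frac{\lambda D}m\#\{i:x_{iw}=x^\circ\}$. Agent $v$ predicts $\sum_{i,w}c_{iw}y_{iw}$ at $x^\circ$, with weights $c_{iw}\ge0$ that vanish unless $x_{iw}=x^\circ$. Unrolling the recursion describes these weights. Run the walk from $v$ for at most $t$ steps, and stop it at step $j$ with probability $\eta_{t+1-j}\alpha_{X_j}$. Then $\sum_ic_{iw}$ is the probability of being stopped at $w$.

Let $\pi_v=\sum_{i,w}c_{iw}$. By symmetry among the support points, the two distributions give
$$\mathcal R_{\rm ws}\ge\lambda^{2r}(1-\mathbf E\pi_v)^2,\qquad\mathcal R_{\rm ws}\ge\mathbf E\sum_{i,w}c_{iw}^2\ge\frac D{m|V'|}\Big(\mathbf E\sum_{w\in V'}\sum_ic_{iw}\Big)^2.\tag{6}$$
The last step is Cauchy–Schwarz and holds for any non-empty $V'$.

For (a), take $\lambda=1/(2+2U)$ and use $\mathbf E\pi_v\le\lambda U$.

For (c), take $\lambda=(m|V'|)^{-1/(2r+\gamma)}$. Either $\mathbf E\pi_v\le1/2$, or the expected weight in $V'$ is at least $1/4$. In both cases (6) gives the claim.

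For (b), take $1/\lambda=\min\{U,N^{1/\gamma}\}$ and choose $0\le\eta'_j\le\eta_{t+1-j}$ with sum $1/\lambda$. Start the walk at a uniform vertex and put $Y=\sum_j\eta_j'\alpha_{X_j}$. The $\alpha_w$ are independent, with mean $\lambda$ and variance at most $\lambda^2D/m$. Hence $\mathbf EY=1$ and
$$\mathbf EY^2\le1+\frac{\lambda^2D}m\sum_{j,k}\eta'_j\eta'_kp_{|j-k|}\le1+\frac DN+\frac{\lambda D}m(1+2g(1))\le3+2g(1).$$
The Paley–Zygmund inequality gives
$$\max_v\mathbf E\pi_v\ge\mathbf E[1-e^{-Y}]\ge\frac c{1+g(1)}.$$
Now apply (6) with $V'=V$. ∎

### C.4 Random walk estimates

Let $P$ be as in Theorem 1 and let $\delta$ be the diameter of the graph. We use three known results.

- The relaxation time satisfies $c\delta^2/\log^2(2n)\le\tau\le C\delta^2$ ([19] and [18, Chapter 13]).
- Every effective resistance is at most $C(1+\delta^2\log(n)/n)$ [17, Theorem 2.3].
- The Varopoulos–Carne bound gives $(P^s)_{vw}\le2\exp(-\operatorname{dist}(v,w)^2/(2s))$ [20, Chapter 13].

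The sum $\sum_{s\ge0}((P^s)_{vv}-1/n)$ equals $1/n$ times the mean hitting time of $v$ from a uniform start. By the commute-time identity, it is at most $2\Delta$ times the largest resistance [18, Chapter 10]. Therefore
$$g(1)\lesssim1+\tau/n.\tag{7}$$

By the Varopoulos–Carne bound and a union bound, the walk stays for $t$ steps in the ball $V'$ of radius $a=\lceil\sqrt{2t\log(8nt)}\rceil$ with probability at least $3/4$. At least $\delta/(2a+1)$ disjoint balls of this radius fit along a diameter, and they all have the same size. For $t\le N^C$ it follows that
$$|V'|\le n(2a+1)/\delta\lesssim n\sqrt{t/\tau}.\tag{8}$$

On the torus, the eigenvalues of $P$ are $1-\frac1d\sum_{i\le d}\sin^2(\pi j_i/k)$, for integer vectors $j\in(-k/2,k/2]^d$. They lie between $1-\pi^2|j|^2/(dk^2)$ and $\exp(-4|j|^2/(dk^2))$. Summing their powers gives the standard estimates
$$cn^{2/d}\le\tau\le Cn^{2/d},\qquad cs^{-d/2}\le p_s\le\frac1n+Cs^{-d/2}.\tag{9}$$
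In particular, $g(K)\le CK^{-d/2}$ when $d\ge3$.

### C.5 Final bounds

For the upper bounds take $\Gamma=(N\tau)^{10}$. We may assume $N\ge CL^C$ for a large $C$, since otherwise the zero schedule is rate-optimal. Then $2T/N\le c_0L^{-3}/2$, because $2r+\gamma>1$. Moreover, $\Gamma$ exceeds $S$ and $1/h_1$ for every schedule below.

*Proof of Corollary 3.* Put
$$S_*=t^\star+\Big\lceil\frac{2L^3}{c_0}\Big(T+\frac{g(1)}mT^{1+(r-q)_+}\Big)\Big\rceil.$$

For $q\in\{0,1\}$, use one stage with $S_1=S_*$, $K_1=1$ and $h_1=T/S_*$. Then $U=T$ and $\epsilon_1\le\frac12c_0L^{-3}T^{-(r-q)_+}$. Theorem 2 applies, and
$$\beta/U\le\epsilon_1T^{(1-r)_+-1}\le T^{-r}.$$
When $q=0$ we also have $\epsilon_1+U/N\le2T^{-r}$, because $r+\gamma\ge1$.

For $q=2$, choose $\ell$ with $T\le2^\ell<2T$. Take $S_j=S_*$, $K_j=1$ and $h_j=2^{j-1}/S_*$. Then $U_j=2^j-1$ and $h_\ell\le T/S_*$, so Theorem 2 applies with $T/2\le U\le2T$. Moreover,
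$$\frac\beta U\le\frac{Cg(1)}{mS_*T}\max_{j\le\ell}2^{j(2-r)}\le CT^{-2-(r-2)_++(2-r)_+}=CT^{-r}.$$
In all cases the schedule is rate-optimal and has length $\lesssim S_*$. ∎

*Proof of Theorem 1, upper bounds.* In each case of Corollary 3 we have $T^{1+(r-q)_+}\le N$. By (7), the length there is
$$\lesssim T+\tau+T^{r+1-q}/m,$$
which proves the first two rows. On tori with $d\le2$ we have $T^{r+1-q}/m\le n\le C\tau$, so the last row follows too.

Now let $d\ge3$, and put $h=1/\lceil CL^3\rceil$ with $C$ large. Since $g(1)$ is bounded, steps of size $h$ meet the smallness condition of Theorem 2 whenever $U\le2T$.

For the class $\mathcal P$, use one stage with
$$h_1=h,\qquad S_1=\lceil T/h\rceil,\qquad K_1=\big\lceil\tau/T+(T^r/m)^{2/d}\big\rceil.$$
Then $S_1K_1\ge t^\star$, and (9) gives $\epsilon_1\le CT^{-r}$. Since $\beta/U\le\epsilon_1$ and $U/N\le2T^{-r}$, the schedule is rate-optimal. Its length is $\lesssim T+\tau+T(T^r/m)^{2/d}$.

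For the class $\mathcal P_{\rm ws}$, take $\ell$ with $T\le2^\ell<2T$, and let $2^b$ be the least power of two above $4(T+\tau)$. Use
$$h_j=h,\qquad S_j=2^{j-1}/h,\qquad K_j=2^{b-j}.$$
The spacings are even, $S_jK_j=2^{b-1}/h\ge t^\star$, and $U_j=2^j-1$. The length is $\lesssim T+\tau$. By (9),
$$\frac\beta U\le\frac C{mT}\max_{0\le j\le\ell}2^{(j-b)d/2}\,2^{j(1-r)}\le\frac C{mT}\Big(\frac1n+T^{1-r}\Big)\le CT^{-r},$$
because the maximum is attained at $j=0$ or $j=\ell$. Theorem 2 shows that the schedule is rate-optimal.

*Proof of Theorem 1, lower bounds.* Consider a rate-optimal schedule. We may assume that $N$ is large and $t\le N^C$, since otherwise there is nothing to prove. As $\mathcal R\ge\mathcal R_{\rm ws}$, Lemma 9 applies to both classes. Part (a) gives $t\ge U\gtrsim T$, and in particular $U\ge8$. Part (c) and (8) give $t\gtrsim\tau$.

If $\tau\ge n$, all entries of the first two rows are at most $\tau$, so those rows are proved. Otherwise (7) gives $g(1)\lesssim1$, and Lemma 9(b) gives $U\lesssim T$. Corollary 5 then yields the following.

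- For $\mathcal P_{\rm ws}$ and non-increasing schedules, $1/(mt)\lesssim T^{-r}$.
- For $\mathcal P_{\rm ws}$ and single-peaked schedules, $1/(mtT)\lesssim T^{-r}$.
- For $\mathcal P$ and single-peaked schedules, $T/(mt)\lesssim T^{-r}$.

Non-increasing schedules are single-peaked, so this proves the first two rows.

It remains to treat arbitrary schedules for the class $\mathcal P$ on the torus. Cut $\{1,\dots,t\}$ greedily into consecutive blocks whose steps sum to a value in $[2,3)$. There are at least $(U-2)/3\ge U/4$ complete blocks, and at least half of them have length at most $8t/U$. Within a block of sum $w$,
$$\sum_{k<s}\eta_k\eta_s\ge(w^2-w)/2\ge1.$$
By (9), $\mathcal B\ge c\,(U/m)(U/t)^{d/2}$. Theorem 4 then gives $(U/t)^{d/2}/m\lesssim T^{-r}$. Since $U\gtrsim T$, we conclude that $t\gtrsim T(T^r/m)^{2/d}$. ∎
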